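# Step Size Decay Selects the Minimum of a One-hidden-layer CNN: Thresholds at $k^{4/3}$ and $k^{5/3}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with one convolutional filter, $k$ non-overlapping Gaussian patches and a trained output layer can have a spurious local minimum, which attracts about half of all random initializations. We determine how slowly the step size of one-pass SGD must decay to change these odds, when the filter size is proportional to $k$. The outcome is decided near an explicit critical step size. With $o(k^{4/3})$ samples, no non-increasing schedule in the stable range succeeds with probability above $1/2+o(1)$. With $\omega(k^{4/3})$ samples, a schedule that pauses at the critical value succeeds with probability tending to $1$. For linear and cosine decay the threshold is $k^{5/3}$ instead. We also find the limiting success probability throughout this transition.

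## 1 Introduction

Slow decay of the step size is widely believed to steer stochastic gradient descent (SGD) toward better minima. The usual explanation is an analogy with simulated annealing. That analogy does not say how slow the decay must be for a given network, whose noise comes from the data and changes with the weights.

Du, Lee, Tian, Póczos and Singh (2018) studied a network for which this can be asked precisely:
$$f(\mathbf Z,\mathbf w,\mathbf a)=\sum_{j=1}^k a_j\,\sigma(\mathbf w^\top\mathbf Z_j),\qquad \sigma(y)=\max(y,0).$$
The patches $\mathbf Z_j\in\mathbb R^p$ are independent standard Gaussians, $\|\mathbf w\|=1$, and labels come from a teacher $(\mathbf w^*,\mathbf a^*)$. They proved that randomly initialized gradient descent finds the teacher with constant probability. When $\mathbf 1^\top\mathbf a^*$ is small, it also reaches a spurious minimum with constant probability. In their experiments with $|\mathbf 1^\top\mathbf a^*|\le\|\mathbf a^*\|$, the success rate lies between $0.50$ and $0.55$. This leads to our question:

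> *How slowly must the step size decay before the choice of minimum stops being a fair coin?*

We study the one-sample version of their algorithm, with the filter rescaled to unit length after each step.

> **Algorithm 1: One-pass SGD with a step size schedule**
>
> For $n=0,\dots,T-1$:
> 1. Draw a fresh $\mathbf Z$ and set $R=f(\mathbf Z,\mathbf w^n,\mathbf a^n)-f(\mathbf Z,\mathbf w^*,\mathbf a^*)$.
> 2. $\mathbf S=(\mathbf I-\mathbf w^n\mathbf w^{n\top})\sum_j a^n_j\,\mathbb I\{\mathbf w^{n\top}\mathbf Z_j>0\}\,\mathbf Z_j$.
> 3. $\mathbf w^{n+1}=(\mathbf w^n-\eta_nR\mathbf S)/\|\mathbf w^n-\eta_nR\mathbf S\|$.
> 4. $a_j^{n+1}=a_j^n-\eta_nR\,\sigma(\mathbf w^{n\top}\mathbf Z_j)$ for each $j$.

**Main Contributions.** We take $p$ proportional to $k$ and prove three results.

First, we identify a critical step size. The coin stays fair if the schedule passes this value quickly, and SGD finds the teacher with high probability if the schedule lingers there.

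Second, we find the cost of beating the coin over all non-increasing schedules in the stable range. The threshold is $k^{4/3}$ samples, with matching upper and lower bounds and no logarithmic gap.

Third, for smooth schedules of fixed shape the threshold is $k^{5/3}$. At this scale the success probability converges to the explosion probability of a scalar diffusion with explicit coefficients.

**Technical Insights.** Training starts near a saddle where the filter is orthogonal to $\mathbf w^*$. Sampling noise keeps $\|\mathbf a\|$ of order one, even while $\mathbf a$ carries no signal. This makes the filter gradient noisy, and normalization turns that noise into a pull toward the saddle. Above the critical step size, the pull wins. Near it, one coordinate behaves like
$$dx\approx(\lambda x+\beta x^2)\,dt+k^{-1/2}\varsigma\,dB.$$
Here a unit of time is of order $k$ steps, and $\lambda$ changes sign at the critical step size. The even part of the ReLU gives $\beta>0$, which favors the teacher.

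The quadratic term competes with the noise after time $k^{1/3}$, provided $|\lambda|\lesssim k^{-1/3}$. This takes $k^{4/3}$ steps. A schedule of fixed shape spends only a fraction $k^{-1/3}$ of its steps in that window, which gives $k^{5/3}$. Most of our work goes into making this reduction uniform over schedules.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the theorems, Section 5 presents the key lemmas, and Section 6 concludes. Full proofs are in the appendix.

## 2 Related Works

**Avoiding the spurious minimum.** The closest work is by Zhou et al. (2019). For the same network, they inject and anneal independent perturbations of the weights, and prove convergence to the teacher from any initial filter. Their bound for the escape phase is $\tilde O(k^4p^8)$ iterations, and they point out the difficulty of treating the sampling noise of SGD itself. Our assumptions on the teacher and the initialization are narrower. In return, we analyze that noise and obtain lower bounds and exact limits.

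**Step size schedules.** Ozgul et al. (2026) separate decaying from small constant step sizes on block-separable objectives with additive Gaussian noise. D'Ascoli, Refinetti and Biroli (2022) study schedules for Langevin dynamics in spin glass models, and recommend a plateau followed by decay when a signal is planted. In our setting we determine a height at which a plateau works and how long it must be.

**SGD in high dimension.** Tracking a few overlaps, with a drift correction caused by noise, goes back to work such as Saad and Solla (1995). Ben Arous, Gheissari and Jagannath (2022) prove general limit theorems of this kind, including diffusions near fixed points. Mori and Weber (2026) derive such equations for convolutional networks with a fixed output layer. These limits describe a number of steps linear in the dimension, on which our effect is invisible.

**Slow passage through a bifurcation.** Kondepudi and Nelson (1985) observed that a slow sweep can amplify a weak asymmetry. Berglund and Gentz (2002) developed pathwise estimates for noisy sweeps. Carinci (2013) found the same scaling as ours, with the outcome decided by explosion of a Riccati diffusion, for hysteresis in the mean-field Ising model. We follow these works in treating the times before, during and after the critical window separately.

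## 3 Preliminaries

Fix $\alpha>0$, let $p=\lfloor\alpha k\rfloor$, and let $k\to\infty$. "W.h.p." means with probability $1-o(1)$.

**Teacher and initialization.** We assume
$$\|\mathbf w^*\|=\|\mathbf a^*\|=1,\qquad |\mathbf 1^\top\mathbf a^*|\le\log k,\qquad \|\mathbf a^*\|_\infty\le k^{-1/2}\log k .$$
A uniformly random unit vector $\mathbf a^*$ satisfies this w.h.p. As in Du et al., $\mathbf w^0$ is uniform on the sphere and $\mathbf a^0$ is independently uniform in the ball of radius $|\mathbf 1^\top\mathbf a^*|/\sqrt k$.

**Loss.** The population loss is $\ell=\frac12\mathbb E R^2$. The ReLU of a standard Gaussian has mean $\mu=(2\pi)^{-1/2}$ and variance $\nu=(\pi-1)/(2\pi)$. For two standard Gaussians with correlation $u$, the ReLUs have covariance (Du et al., Lemma A.1)
$$h(u)=\frac{(\pi-\arccos u)u+\sqrt{1-u^2}-1}{2\pi}=\frac u4+\frac{u^2}{4\pi}+O(u^4).$$
Note that $h'(u)=(\pi-\arccos u)/(2\pi)\in[0,\frac12]$, $h(1)=\nu$ and $h(-1)=-1/(2\pi)$.

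The spurious minimum of Du et al. has $\mathbf w=-\mathbf w^*$. Under our assumptions, its output weights are $-\mathbf a^*/(\pi-1)+o(1)$ and its loss tends to $\ell_-=\frac{\pi-2}{4(\pi-1)}$.

**Schedules.** A *schedule* is a deterministic sequence $\eta_n=\gamma_n/k$ with
$$\Gamma\ge\gamma_0\ge\gamma_1\ge\dots\ge\gamma_{T-1}>0,$$
where $\Gamma<4$ is fixed and $T$ is at most a fixed power of $k$. The value $4$ is the stability limit of the output layer; see (2) below. A schedule *cools* if $\sum_{n:\gamma_n\le\varepsilon}\eta_n\gg\log k$ for every fixed $\varepsilon>0$.

We say that SGD has *limiting success probability* $P$ if the following holds for every small fixed $\varepsilon>0$. With probability tending to $P$, the final weights and loss are within $\varepsilon$ of the teacher's. With probability tending to $1-P$, they are within $\varepsilon$ of the spurious minimum's.

## 4 Main Result

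The critical step size is $\gamma_c/k$, where
$$\gamma_c=\frac{4}{1+2(1-1/\pi)^{3/2}\sqrt\alpha}.$$
For $p=k$ this gives $\gamma_c\approx1.88$.

**Theorem 4.1.** *Given a schedule, put $y_n=k^{1/3}|\gamma_n-\gamma_c|$.*

**(Fast passage)** *Suppose that $\sum_n(1+y_n^m)^{-1}=o(k^{4/3})$ for some fixed integer $m\ge2$. Then the final loss is at least $\ell_--o(1)$ with probability at least $\frac12-o(1)$. If the schedule also cools, the limiting success probability is $\frac12$.*

**(Slow passage)** *Suppose that the schedule cools and $\#\{n:y_n\le1\}\gg k^{4/3}$. Then the limiting success probability is $1$.*

The sum in the first condition is at most $T$, so we obtain the threshold over all schedules.

**Corollary 4.1.** *If $T=o(k^{4/3})$, every schedule ends with loss at least $\ell_--o(1)$ with probability at least $\frac12-o(1)$. If $T\gg k^{4/3}$, the schedule $\gamma_n=\gamma_c\min\{1,2(1-n/T)\}$ has limiting success probability $1$.*

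**Remark 1:** Length alone does not help. A step-decay schedule whose levels stay a fixed distance from $\gamma_c$ satisfies the fast passage condition for large $m$, whatever its polynomial length.

**Remark 2:** The lower bound concerns a single run with one non-increasing step size for both layers. It is not a statistical limit. A run of linear decay with $k\log^2k$ samples already succeeds half the time, so restarts are polynomially cheaper.

### 4.1 Linear and Cosine Decay Have Threshold $k^{5/3}$

Let $\gamma_n=\chi(n/T)$ for a fixed $\chi\in C^1[0,1]$ with $\gamma_c<\chi(0)<4$, $\chi(1)=0$ and $\chi'<0$ on $(0,1)$. Write $\chi'_c$ for $|\chi'|$ at the point where $\chi=\gamma_c$. Define
$$\mathbf e_c=(e_u,e_b)=\frac{(4\nu,1)}{\sqrt{1+16\nu^2}},\qquad q_c=\frac1{\sqrt{8\alpha\nu}},$$
$$\beta_c=\frac{3e_u^2e_b}{4\pi},\qquad \varsigma_c^2=q_c^2e_u^2+2\nu q_ce_b^2,\qquad \lambda_c'=\frac{e_u^2}{2\nu\gamma_c(4-\gamma_c)}.$$
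For $\vartheta>0$, let $F(\vartheta)$ be the limit as $H\to\infty$ of the probability that the solution of
$$dX=(\theta X+\vartheta X^2)\,d\theta+dB,\qquad X(-H)=0,\tag{1}$$
reaches $+\infty$ in finite time. Set $F(0)=\frac12$ and $F(\infty)=1$.

**Theorem 4.2.** *The function $F$ is well defined, continuous and non-decreasing on $[0,\infty]$. If $T\gg k\log k$ and $T/k^{5/3}\to\tau\in[0,\infty]$, the limiting success probability is*
$$F\!\left(\beta_c\varsigma_c\Big(\frac{\gamma_c\,\tau}{\lambda_c'\chi_c'}\Big)^{3/4}\right).$$

Thus the shape of the schedule matters only through its slope at the critical step size.

## 5 Proof Sketch

Constants $c,C>0$ do not depend on $k$. We write $Y=\tilde O(\epsilon)$ if $\|Y\|_{L^j}\le(j\log k)^C\epsilon$ for all $j\ge1$. For one-step quantities, the norm is conditional on the past. Polynomially many such bounds give $|Y|\le\epsilon\log^{C}k$ simultaneously w.h.p.

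Step $n$ occurs at time $\sum_{i<n}\eta_i$, and the run ends at time $t_{\rm end}$. Sequences are extended to step functions of time. An *$\epsilon$-remainder* is a process whose oscillation on each unit interval is $\tilde O(\epsilon)$. We put $\delta=k^{-1/2}\log^Ck$ with $C$ large.

### 5.1 Reduction to One Coordinate

Let $\bar{\mathbf a}$ denote the projection of $\mathbf a$ orthogonal to $\mathbf 1$. Define
$$u=\mathbf w^\top\mathbf w^*,\qquad b=\bar{\mathbf a}^\top\mathbf a^*,\qquad \mathbf z=(u,b),\qquad q=\|\bar{\mathbf a}\|^2,$$
$$V=\nu(q+1)-2bh(u)\ge0,\qquad \kappa=\frac{2\gamma}{2-\gamma\mu^2},\qquad D=\frac\alpha4\kappa qV.$$

**Lemma 5.1 (Closed Dynamics).** *W.h.p. $q\le C$ throughout the run, and*
$$\begin{aligned}
du&=[\,bh'(u)(1-u^2)-Du+O(\delta|u|)\,]\,dt+dM^u+dN^u,\\
db&=[\,h(u)-\nu b\,]\,dt+dM^b+dN^b,\\
dq&=[\,2bh(u)-2\nu q+\nu\kappa V\,]\,dt+dN^q .
\end{aligned}$$
*Here $M^u,M^b$ are martingales with increments $\tilde O(\eta_n)$, $N^u,N^b$ are $k^{-1}$-remainders, and $N^q$ is a $k^{-1/2}$-remainder.*

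At $\mathbf z=0$, the equilibrium values of $q$ and $D$ and the linearized drift of $\mathbf z$ are
$$q_\gamma=\frac{2\nu\gamma}{4-\gamma},\qquad D_\gamma=\frac{\alpha q_\gamma^2}{2},\qquad \mathbf A(D)=\begin{pmatrix}-D&1/4\\1/4&-\nu\end{pmatrix}.\tag{2}$$
Let $\lambda_\gamma$ be the top eigenvalue of $\mathbf A(D_\gamma)$. It decreases strictly in $\gamma$ and vanishes when $D_\gamma=1/(16\nu)$, that is, at $\gamma_c$. There $q_\gamma=q_c$, the eigenvector is $\mathbf e_c$, and the derivative is $-\lambda_c'$. Hence $|\lambda_\gamma|\asymp|\gamma-\gamma_c|$. We write $\lambda(t)=\lambda_{\gamma(t)}$, which is non-decreasing in $t$.

The next lemma is a noisy counterpart of the sign invariances of Du et al.

**Lemma 5.2 (Invariance: The Layers Agree in Sign).** *There is $c_0>0$ such that w.h.p. $\mathbf z$ always lies within $C\delta$ of the double cone $\mathcal C=\{(u,b):b(u-c_0b)\ge0\}$.*

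On this cone, the quadratic part of the drift points toward the teacher. Let $\bar q$ solve $\dot{\bar q}=-\nu(2-\nu\kappa)(\bar q-q_\gamma)$ with $\bar q(0)=0$, and put $r=|q-\bar q|$.

**Lemma 5.3 (Scalar Equation).** *There is a deterministic $C$-Lipschitz vector $\mathbf e(t)=(e_1,e_2)\in[c,C]^2$ such that $x=\mathbf e^\top\mathbf z$ satisfies, w.h.p., $\|\mathbf z\|\le C(|x|+\delta)$ and*
$$dx=(\lambda x+\beta x^2+\mathcal E)\,dt+dM+dN,\qquad c\le\beta(t)\le C.\tag{3}$$
*Here $dM=e_1dM^u+e_2dM^b$ and $N$ is a $k^{-1}$-remainder. For all $t_0\le t$,*
$$r(t)+\frac{|\mathcal E(t)|}{|x(t)|+\delta}\le C\Big(r(t_0)e^{-c(t-t_0)}+\sup_{[t_0,t]}x^2+\delta\Big).\tag{4}$$

### 5.2 Passage Through the Critical Step Size

Before the critical window, the drift confines $x$ near zero. After the window, it preserves the sign of $x$. One lemma covers both effects.

**Lemma 5.4 (Barriers).** *There is a constant $K>1$ with the following property. Take a sign $\iota$, a level $\epsilon\in[k^{-0.4},k^{-0.3}]$, and a deterministic time interval $J$. Take deterministic functions $\psi:J\to[k^{-0.4},1]$ and $g\ge0$ with $\int_Jg\le1$. For each fixed integer $m\ge2$, outside an event of probability*
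$$o(1)+C_m(k\epsilon^2)^{-m-1}\int_J\psi^{-m}\,dt,$$
*the process $\iota x$ makes, during $J$,*

1. *no downward crossing of $[\epsilon,K\epsilon]$ along which $\lambda+\beta x\ge\psi-g$;*
2. *no upward crossing of $[\epsilon,K\epsilon]$ along which $\lambda+\beta x\le-\psi+g$.*

For a cooling schedule, we say the run *commits to* $\iota$ if $\iota x\ge k^{-0.4}$ throughout the second half of the time interval on which $\gamma\le\gamma_c/2$.

**Lemma 5.5 (The Sign Decides).** *Suppose the schedule cools. Outside an event of probability $o(1)$, a run that commits to $+$ ends within $o(1)$ of the teacher in weights and loss. A run that commits to $-$ ends within $o(1)$ of the spurious minimum.*

It remains to find the sign with which $x$ leaves the window. In a fast passage, the quadratic term has no time to act, and the sign is that of a centered Gaussian. In a slow passage, it repeatedly returns negative excursions until a positive one escapes. Between these cases, (3) rescales to (1).

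## 6 Conclusion and Future Works

For the network of Du et al., we showed that the effect of step size decay on the choice of minimum is governed by the time spent near one critical value. This gives a threshold of $k^{4/3}$ samples for the best non-increasing schedule and $k^{5/3}$ for smooth schedules of fixed shape.

Our results are asymptotic, and we have not measured how large $k$ must be to observe them. They also require $p\asymp k$. With few patches, the output layer stores much less noise and the thresholds may differ. Networks with several filters are another open case, since several directions can then become unstable together.

## References

- G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030, 2022.
- N. Berglund, B. Gentz. Pathwise description of dynamic pitchfork bifurcations with additive noise. *Probab. Theory Related Fields*, 2002.
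- G. Carinci. Random hysteresis loops. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013. arXiv:1107.5662.
- S. d'Ascoli, M. Refinetti, G. Biroli. Optimal learning rate schedules in high-dimensional non-convex optimization problems. arXiv:2202.04509, 2022.
- S. S. Du, J. D. Lee, Y. Tian, B. Póczos, A. Singh. Gradient descent learns one-hidden-layer CNN: Don't be afraid of spurious local minima. *ICML*, 2018. arXiv:1712.00779.
- S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
- P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- D. Kondepudi, G. Nelson. Weak neutral currents and the origin of biomolecular chirality. *Nature*, 1985.
- F. Mori, M. Weber. The role of locality and weight sharing in convolutional neural networks. arXiv:2610.30118, 2026.
- G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.
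- D. Saad, S. Solla. On-line learning in soft committee machines. *Phys. Rev. E*, 1995.
- M. Zhou, T. Liu, Y. Li, D. Lin, E. Zhou, T. Zhao. Towards understanding the importance of noise in training neural networks. arXiv:1909.03172, 2019.

## A Proof of the Closed Dynamics

We use three standard facts about a martingale $M$ with $M_0=0$ and increments $d_n$ (Hall and Heyde, Chapter 2; Ethier and Kurtz, Theorem 7.1.4). Let $j\ge2$.

- *Burkholder:* $\|\max|M|\|_{L^j}\le Cj(\sum\|d_n\|_{L^j}^2)^{1/2}$. In particular, a martingale with increments $\tilde O(\eta_n)$ is a $k^{-1/2}$-remainder.
- *Rosenthal:* $\mathbb E\max|M|^j\le C_j(\mathbb E\langle M\rangle^{j/2}+\sum\mathbb E|d_n|^j)$, where $\langle M\rangle$ is the predictable quadratic variation.
- *Martingale CLT:* if the largest jump tends to zero in $L^2$ and $\langle M\rangle$ converges in probability to a deterministic continuous function, then $M$ converges to Brownian motion run on that clock. The limit is independent of the initial data, as conditioning on them shows.

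If $N$ oscillates by at most $\epsilon$ on unit intervals and $|\phi'|\le C\phi$, integration by parts gives $|\int\phi\,dN|\le C\epsilon(\max\phi+\int\phi)$. We use this whenever we solve a linear equation driven by a remainder.

**Proof of Lemma 5.1.** Put $s=\mathbf 1^\top(\mathbf a-\mathbf a^*)$. Freeze all processes at the first step at which
$$q>Q,\qquad |s|>\log^2k,\qquad\text{or}\qquad\|\mathbf a\|_\infty>k^{-1/2}\log^{C_0}k.$$
We show that w.h.p. this never happens, for large constants $Q$ and $C_0$. All moment bounds refer to the frozen processes. Steps 1–3 do not use the third bound, so $C_0$ can be chosen after them. We write $\mathbb E_n$ for expectation given the past and $\Delta$ for a one-step increment.

*Step 1: the mean of the output layer.* Let $\xi_j=\sigma(\mathbf w^\top\mathbf Z_j)-\mu$, and let $\bar\xi=\tilde O(k^{-1/2})$ be the average of the $\xi_j$. We have $R=\mu s+R_0$. The variable $R_0$ is a centered $C$-Lipschitz function of $\mathbf Z$, hence sub-Gaussian. Independence of the patches gives
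$$\mathcal R:=\mathbb E_nR^2=\mu^2s^2+V+\tilde O(k^{-1}),\qquad \mathbb E_n[R\xi_j]=\nu a_j-h(u)a_j^*.$$
The update of $s$ is
$$\Delta s=-\gamma R(\mu+\bar\xi)=-\gamma\mu^2s-\gamma\mu R_0+\tilde O(\gamma k^{-1/2}).$$
When we unroll it, the weights $\gamma_i\prod_{i<j<n}(1-\gamma_j\mu^2)$ are positive and sum to at most $\mu^{-2}$. Since $|s_0|\le2\log k$, the sub-Gaussian tail bound gives $\max_n|s_n|\le3\log k$ w.h.p.

*Step 2: averaging.* The variable $s$ fluctuates quickly and does not concentrate. We remove it with a corrector, as is usual in stochastic averaging. Squaring its update gives $\Delta(s^2)=\tilde O(\gamma)$ and
$$\mathbb E_n\Delta(s^2)=\gamma\,[\,2V-(2-\gamma\mu^2)\mathcal R+\tilde O(k^{-1/2})\,].\tag{5}$$
Therefore
$$\eta(\gamma\mathcal R-\kappa V)=\frac{\kappa}{2k}\big[\Delta(s^2)-\mathbb E_n\Delta(s^2)\big]-\frac{\kappa}{2k}\Delta(s^2)+\tilde O(\eta k^{-1/2}).$$
Multiply by an adapted weight $\phi_n=\tilde O(1)$ with $\Delta\phi_n=\tilde O(\eta_n)$, and sum. Since $\kappa$ is monotone, $\phi\kappa$ has variation $\tilde O(1)$ on unit intervals. Summation by parts then shows that the middle term contributes a $k^{-1}$-remainder $N^\phi$. Thus
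$$\sum\eta_n\phi_n(\gamma_n\mathcal R_n-\kappa_nV_n)=M^\phi+N^\phi+\sum\eta_n\tilde O(k^{-1/2}|\phi_n|),\tag{6}$$
where $M^\phi$ is a martingale with increments $\tilde O(\eta_n|\phi_n|)$.

*Step 3: the rest of the output layer.* We have $\Delta\bar{\mathbf a}=-\eta R(\boldsymbol\xi-\bar\xi\mathbf 1)$, so
$$\mathbb E_n\Delta\bar{\mathbf a}=\eta\,(h(u)\bar{\mathbf a}^*-\nu\bar{\mathbf a}).$$
Its increments in any fixed unit direction are $\tilde O(\eta)$. Since $\|\bar{\mathbf a}^*\|^2=1+\tilde O(k^{-1})$, this gives the equation for $b$. Unrolling each coordinate and applying Burkholder's inequality gives $\bar a_j=\tilde O(k^{-1/2})$. This is the required bound on $\|\mathbf a\|_\infty$.

Next, $\|\boldsymbol\xi-\bar\xi\mathbf 1\|^2=\nu k+\tilde O(\sqrt k)$. Hence $\Delta q=\tilde O(\eta)$ and
$$\mathbb E_n\Delta q=\eta\,[\,2bh(u)-2\nu q+\nu\gamma\mathcal R+\tilde O(k^{-1/2})\,].$$
Applying (6) with $\phi=1$ gives the equation for $q$. Its drift equals
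$$-\nu(2-\nu\kappa)(q-q_\gamma)+2(1-\nu\kappa)\,bh(u).\tag{7}$$
As $\gamma\le\Gamma<4$, we have $2-\nu\kappa\ge c$. Also $|b|\le\sqrt q$. So (7) is at most $-1$ for $q\ge Q/2$ when $Q$ is large, and w.h.p. the remainder cannot carry $q$ from $Q/2$ to $Q$.

*Step 4: the filter.* Given the numbers $\mathbf w^\top\mathbf Z_j$, the vector $\mathbf S$ is an isotropic Gaussian on $\mathbf w^\perp$. Its variance per coordinate is
$$\sum_ja_j^2\,\mathbb I\{\mathbf w^\top\mathbf Z_j>0\}=q/2+\tilde O(k^{-1/2}).$$
Hence $\|\mathbf S\|^2=\alpha kq/2+\tilde O(\sqrt k)$ and $S_u:=\mathbf S^\top\mathbf w^*=\tilde O(1)$. The new overlap is $(u-\eta RS_u)(1+\eta^2R^2\|\mathbf S\|^2)^{-1/2}$. Expanding the square root gives
$$\Delta u=-\eta RS_u-\frac\alpha4\eta\gamma R^2qu+\eta\,\tilde O(k^{-1/2}|u|+k^{-1}).\tag{8}$$
Gaussian integration by parts gives $\mathbb E_n[RS_u]=-\mathbf a^\top\mathbf a^*\,h'(u)(1-u^2)$, and $\mathbf a^\top\mathbf a^*=b+\tilde O(k^{-1})$. Applying (6) with $\phi=qu$ finishes the proof. ∎

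From now on, pathwise statements are made on the following event, which holds w.h.p. No freezing occurs, and $\|\mathbf z(0)\|+r(0)\le\delta$. On unit intervals, the $k^{-1/2}$-remainders oscillate by at most $\delta$ and the $k^{-1}$-remainders by at most $\delta^2$. The jumps of $\mathbf z$ are at most $\delta^2$.

## B Proofs of the Reduction

**Proof of Lemma 5.2.** In this proof we count the term $O(\delta|u|)$ and the martingales as remainders. Put $v=u-c_0b$, and suppose that $v>0>b$. Then $-u<c_0|b|$ and $-h(u)\le c_0|b|/2$. So the drift of $-b$ is at most $-(\nu-c_0/2)|b|$, and the drift of $v$ is at most
$$-\big(h'(u)(1-u^2)-c_0D-c_0^2/2\big)|b|.$$
Both $b$ and $D$ are bounded. For small $c_0$, each drift is therefore at most $-c|b|$, the second provided that $v\le1/4$.

Consider an excursion of $\min(v,-b)$ above $A\delta$, where $A$ is a large constant. At its start, one of $v$ and $-b$ is at most $(A+1)\delta$. During the excursion that quantity has drift at most $-cA\delta$, while remainders add at most $C\delta(1+\text{elapsed time})$. It thus stays below $(A+1+C)\delta$. The same argument, with signs reversed, bounds $\min(-v,b)$. ∎

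**Proof of Lemma 5.3.** We first record a fact about relaxation. If $\dot y=-\zeta(t)(y-y_*(t))$ with $c\le\zeta\le C$, then
$$\int|y-y_*|\,dt+\operatorname{TV}(y)\le C\big(|y(0)-y_*(0)|+\operatorname{TV}(y_*)\big),\tag{9}$$
where TV is total variation. Indeed, $|y-y_*|$ decays at rate at least $c$ and grows only through the variation of $y_*$.

Put $\bar D=\frac\alpha4\kappa\nu\bar q(\bar q+1)$. Since $\gamma$ is monotone, (9) applied to $\bar q$ gives $\int|\bar D-D_\gamma|+\operatorname{TV}(\bar D)\le C$.

Let $\rho_+(D)>0>\rho_-(D)$ be the roots of $\rho^2+4(\nu-D)\rho-1$. Then $(1,\rho_+)$ is the top eigenvector of $\mathbf A(D)$, with eigenvalue $\rho_+/4-D$. Solve
$$\dot\rho=\tfrac14\big(\rho-\rho_+(\bar D)\big)\big(\rho-\rho_-(\bar D)\big)$$
backward in time from $\rho=\rho_+(\bar D)$ at $t_{\rm end}$. In reversed time, $\rho$ relaxes toward $\rho_+(\bar D)$, so it stays in $[c,C]$. By (9), the function $\tilde\lambda=\rho/4-\bar D$ satisfies $\int|\tilde\lambda-\lambda|\le C$.

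Let $t_c$ be the first time that $\gamma\le\gamma_c$, or $t_{\rm end}$ if there is none. Set
$$\mathbf e(t)=\exp\Big(\int_{t_c}^t(\lambda-\tilde\lambda)\Big)\frac{(1,\rho(t))}{\|(1,\rho(t_c))\|}.$$
Its entries lie in $[c,C]$, and differentiation gives $\dot{\mathbf e}+\mathbf A(\bar D)\mathbf e=\lambda\mathbf e$.

By Lemma 5.1, the drift of $\mathbf z$ is
$$\mathbf A(\bar D)\mathbf z+\mathbf Q(\mathbf z)+O\big((\|\mathbf z\|^2+r+\delta)\|\mathbf z\|\big),\qquad \mathbf Q(\mathbf z)=\Big(\frac{bu}{2\pi},\frac{u^2}{4\pi}\Big).\tag{10}$$
Let $\hat{\mathbf z}$ be a nearest point of $\mathcal C$ to $\mathbf z$. On $\mathcal C$ we have $|\mathbf e^\top\hat{\mathbf z}|\asymp\|\hat{\mathbf z}\|$ and $\mathbf e^\top\mathbf Q(\hat{\mathbf z})\asymp\|\hat{\mathbf z}\|^2$. Define $\beta=\mathbf e^\top\mathbf Q(\hat{\mathbf z})/(\mathbf e^\top\hat{\mathbf z})^2$, with $\beta=\beta_c$ if $\hat{\mathbf z}=0$.

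Lemma 5.2 now gives $\|\mathbf z\|\le C(|x|+\delta)$ and equation (3), with $|\mathcal E|\le C(x^2+r+\delta)(|x|+\delta)$. Finally, by (7), $q-\bar q$ solves a linear equation with decay rate at least $c$, forcing $O(\|\mathbf z\|^2)$ and remainder $N^q$. Solving it gives (4). ∎

We also need the variance of $M$ without logarithmic losses. Put
$$\varsigma(t)^2=\kappa\nu(1+\bar q)\,(e_1^2\bar q/2+e_2^2\nu)\asymp\gamma(t).$$

**Lemma B.1.** *(i) Let $M^\circ$ keep only those increments of $M$ that start from $\|\mathbf z\|\le k^{-1/5}$. On a deterministic interval $J$, its oscillation has $j$-th moment at most $C_j((1+|J|)/k)^{j/2}$ for $j\ge4$.*

*(ii) From any deterministic time onward, there is a martingale $\hat M$ with increments $\tilde O(\eta_n)$ such that $k\langle\hat M\rangle-\int\varsigma^2dt$ is a $k^{-1/5}$-remainder. W.h.p. its increments equal those of $M$ until $\|\mathbf z\|+r$ first exceeds $k^{-1/5}$.*

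*Proof.* Put $S_b=\bar{\mathbf a}^{*\top}\boldsymbol\xi$. By (6), (8) and Step 3,
$$\Delta M=-\eta R(e_1S_u+e_2S_b)+\eta\,\tilde O(\|\mathbf z\|+k^{-1}).$$
Given the past, $(R_0,S_u,S_b)$ is a sum of $k$ independent centered vectors of size $\tilde O(k^{-1/2})$. Its third and fourth cumulants are therefore $\tilde O(k^{-1/2})$. The variables $S_u,S_b$ are uncorrelated, with variances $(1-u^2)\|\mathbf a\|^2/2$ and $\nu\|\bar{\mathbf a}^*\|^2$. Their covariances with $R_0$ are $\tilde O(\|\mathbf z\|+k^{-1})$. For $\|\mathbf z\|\le k^{-1/5}$, it follows that
$$k\,\mathbb E_n(\Delta M)^2=\eta\gamma\,[\,\mathcal R\phi+\tilde O(k^{-1/5})\,],\qquad\phi=e_1^2q/2+e_2^2\nu.$$
Equation (6) with weight $1$ bounds every fixed $L^j$ norm of $\sum_J\eta\gamma\mathcal R$ by $C_j(1+|J|)$. Rosenthal's inequality then gives (i).

For (ii), apply (6) with weight $\phi$ up to the stated stopping time or the freezing time. After that, use independent Gaussian increments of variance $\eta\varsigma^2/k$. ∎

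## C Proofs of the Barrier and Convergence Lemmas

**Proof of Lemma 5.4.** Cut $J$ into consecutive blocks with $\int\psi=1$, except that the last may have a smaller integral. Full blocks have length at least $1$. By Hölder's inequality, each block $J'$ has $|J'|^{m+1}\le\int_{J'}\psi^{-m}$.

Apply Lemma B.1(i) with $j=2m+2$ and take a union bound. Outside an event of the stated probability, $M^\circ$ oscillates on every block by at most a small fixed multiple of $\epsilon$.

During a crossing $[t_0,t_1]$, the increments of $M$ and $M^\circ$ agree. The crossing meets at most $2+\int_{t_0}^{t_1}\psi$ blocks, and $\delta^2\ll\epsilon\psi$. So, for any chosen constant $c_1>0$, we may assume that
$$\operatorname*{osc}_{[t_0,t_1]}(M+N)\le c_1\epsilon\Big(1+\int_{t_0}^{t_1}\psi\Big).\tag{11}$$

Let $y=\iota x$. By (4), $|\mathcal E|\le(\psi/2+Ce^{-c(t-t_0)})y$ during the crossing. Put $g_1=g+Ce^{-c(t-t_0)}$. Its integral is at most a constant $C_1$ that does not depend on $K$. Take $c_1=e^{-C_1}/4$ and $K=4e^{C_1}$.

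In case 1, the drift of $y$ is at least $(\psi/2-g_1)y$. Multiply by the monotone factor $\exp\int_{t_0}^tg_1$ and integrate by parts. Using (11),
$$e^{C_1}y(t_1)\ge y(t_0)+\frac\epsilon2\int_{t_0}^{t_1}\psi-2e^{C_1}\operatorname{osc}(M+N)\ge y(t_0)-\frac\epsilon2.$$
In case 2, the factor $\exp(-\int_{t_0}^tg_1)$ likewise gives $e^{-C_1}y(t_1)\le y(t_0)+\epsilon/2$. Since jumps are $o(\epsilon)$, each inequality rules out the crossing. ∎

**Proof of Lemma 5.5.** The interval in the definition of commitment has length $\gg\log k$, and $\lambda\ge c$ on it. Let $y=\iota x$ and let $c_2$ be a small constant. On any subinterval $[t_0,t]$ where $y\le c_2$, (3) and (4) bound the drift of $y$ below by $(c/2-Ce^{-c(t-t_0)})y$. Therefore
$$y(t)\ge c_3e^{c(t-t_0)/2}\,(y(t_0)-C\delta).$$
So $y$ reaches $c_2$ within time $O(\log k)$, and afterward stays above a positive constant.

Fix $H$. Cooling implies $\gamma=o(1)$ during the last $H$ units of time. By Gronwall's inequality, $(u,b,q)$ then follows, up to $o(1)$, the system
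$$\dot u=bh'(u)(1-u^2),\qquad\dot b=h(u)-\nu b,\qquad\tfrac{d}{dt}(q-b^2)=-2\nu(q-b^2).$$
By Lemma 5.2, we may start it from a bounded point with $\iota u\ge c$ and $\iota b\ge0$, where $c$ does not depend on $H$. Then $\iota u$ is non-decreasing, and $\iota b$ is bounded away from zero after one unit of time. Uniformly over such starting points, $u\to\iota$, $b\to h(\iota)/\nu$ and $q-b^2\to0$. Letting $H\to\infty$ gives the claim for the weights.

Equation (5) gives $\mathbb E_n\Delta(s^2)\le\gamma(-\mu^2s^2+C\gamma+o(1))$. Cooling thus forces $s_T\to0$ in probability. Since $2\ell=\mu^2s^2+V+o(1)$, the loss converges as well. ∎

## D Proof of Theorem 4.1

### D.1 Fast Passage

Put $\epsilon=k^{-1/3}$. The hypothesis gives
$$\Sigma:=\epsilon\int_0^{t_{\rm end}}\frac{dt}{1+|\lambda/\epsilon|^m}\to0.$$

*Step 1: the first exit is final.* Choose a constant $A$ with $|\beta x|\le A\epsilon/2$ whenever $|x|\le K\epsilon$. Apply Lemma 5.4 for both signs, with
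$$\psi=\tfrac12\max(|\lambda|,A\epsilon),\qquad g=A\epsilon\,\mathbb I\{|\lambda|<A\epsilon\}.$$
Case 2 applies before $t_c$ and case 1 after it. Both $\int g$ and the error probability are $O(\Sigma)+o(1)$.

Let $t_*$ be the first time that $|x|\ge K\epsilon$, or $\infty$ if there is none. W.h.p. $t_*\ge t_c$, and after $t_*$ the process keeps its sign and satisfies $|x|\ge\epsilon$.

*Step 2: the window.* Define
$$\Phi(t)=\int_{t_c}^t\lambda,\qquad L=1+\int_0^{t_{\rm end}}e^{-2\Phi}.$$
The function $\Phi$ is convex and nonnegative. Splitting the integral according to whether $|\lambda|\le A'\epsilon$ gives
$$\epsilon L\le\epsilon+(1+A'^m)\Sigma+1/A'$$
for every $A'>0$. Hence $\epsilon L\to0$.

Bounding $\Phi$ by its chord gives $L\ge|t-t_c|/(1+2\Phi(t))$. In particular, $\int e^{-\Phi}\le CL$. Set
$$H=\log\frac1{\epsilon L},\qquad[t_-,t_+]=\{\Phi\le H\},\qquad x_L=\sqrt{L/k}=\epsilon e^{-H/2}.$$
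Then $H\to\infty$, $H\le\log k$, and $\epsilon(t_+-t_-)\le2e^{-H}(1+2H)\to0$.

*Step 3: a Gaussian variable.* Take $\hat M$ from Lemma B.1(ii), started at time $0$. By (4), it agrees with $M$ up to $t_*$ w.h.p. Define
$$Y(t)=e^{-\Phi(0)}x(0)+\int_0^te^{-\Phi}d\hat M,$$
$$W=\frac{e_1(0)^2}{\alpha}e^{-2\Phi(0)}+\int_0^{t_{\rm end}}e^{-2\Phi}\varsigma^2dt.$$
We claim that $W\asymp L$. The upper bound is immediate. Where $\gamma\le\gamma_c/2$ we have $\lambda\ge c$, so that period contributes $O(1)$ to $L$. Elsewhere $\varsigma\ge c$, and thus $W\ge cL-C$. Also $W\ge c$: use the first term if $t_c\le1$, and the integral over $[t_c-1,t_c]$ otherwise. The claim follows.

We have $\sqrt p\,u_0\Rightarrow N(0,1)$ and $b_0=\tilde O(k^{-1})$. The martingale CLT therefore gives
$$Y(t_{\rm end})\big/\sqrt{W/k}\Rightarrow N(0,1).\tag{12}$$
Doob's inequality gives $\sup|Y|=O_P(x_L)$. Moreover, $\int_{\Phi\ge H/4}e^{-2\Phi}=o(L)$. Hence $Y$ oscillates by $o_P(x_L)$ on $\{t\ge t_c:\Phi\ge H/4\}$, and $Y(t_-)=o_P(x_L)$ if $t_->0$.

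*Step 4: comparison.* Before $t_*$, (4) with $t_0=0$ gives $|\beta x^2+\mathcal E|\le C\epsilon|x|+C\delta^2$. If $t_->0$, then $|e^{-\Phi}x|\le K\epsilon e^{-H}=o(x_L)$ at $t_-$. If $t_-=0$, then $e^{-\Phi}x=Y$ there.

Apply Gronwall's inequality to $e^{-\Phi}x-Y$, using $\epsilon(t_+-t_-)\to0$ and $L\delta^2=o(x_L)$. We obtain
$$e^{-\Phi(t)}x(t)=Y(t)+o_P(x_L)\quad\text{uniformly on }[t_-,t_+\wedge t_*].\tag{13}$$

If $t_*\le t_+$, then (13) and $\epsilon=x_Le^{H/2}$ force $\Phi(t_*)\ge H/4$ w.h.p. Thus $e^{-\Phi(t_*)}x(t_*)=Y(t_{\rm end})+o_P(x_L)$. By (12), the exit has the sign of $Y(t_{\rm end})$ w.h.p.

If instead $t_*>t_+$ and $t_+<t_{\rm end}$, then (13) at $t_+$ gives $Y(t_{\rm end})=o_P(x_L)$. By (12), this case has probability $o(1)$. The only remaining case is $t_+=t_{\rm end}$ with no exit.

So, with probability at least $\frac12-o(1)$, either the exit is negative or there is none. Lemma 5.2 then gives $u_T\le o(1)$, and
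$$2\ell\ge V-o(1)\ge\nu-h(u_T)^2/\nu-o(1)\ge2\ell_--o(1).$$

Now suppose the schedule cools. Since $H\le\log k$, the time $t_+$ comes at most $O(\log k)$ after $\gamma$ falls to $\gamma_c/2$. Hence w.h.p. the run commits to the sign of $Y(t_{\rm end})$. Equation (12) and Lemma 5.5 finish the proof. ∎

### D.2 Slow Passage

The steps with $y_n\le1$ form a time interval $[t_1,t_2]$ of length $\gg k^{1/3}$, on which $|\lambda|\le Ck^{-1/3}$.

Put $\epsilon=k^{-0.3}$ and recall that $\beta\ge c$. Apply Lemma 5.4 with $\psi=c\epsilon/2$ and $g=0$. Its error is $o(1)$ for large $m$, because $T$ is polynomial. Case 2 with $\iota=-1$ shows that $x>-K\epsilon$ up to time $t_2$. Case 1 with $\iota=1$ shows that the run commits to $+$ if $x\ge K\epsilon$ at any time after $t_1$.

By Lemma 5.5, it remains to exclude the event that $|x|<K\epsilon$ throughout $[t_1,t_2]$. On this event, (4) gives $r=O(\delta)$ and $\mathcal E=o(k^{-2/3})$ from time $t_1'=t_1+\log^2k$ to $t_2$. The rescaled process $X(\theta)=k^{1/3}x(t_1'+k^{1/3}\theta)$ then satisfies
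$$dX\ge(cX^2-C)\,d\theta+dB_k.$$
Here $B_k$ is the rescaling of $k^{1/3}(\hat M+N)$, started at $t_1'$. Along subsequences, the martingale CLT shows that $B_k$ converges to Brownian motion on a deterministic clock with speed in $[c,C]$.

Fix a large constant $A$. Call an integer $j\ge0$ *favorable* if
$$U(\theta)=B_k(\theta)-B_k(j)-A(\theta-j)$$
has $\sup_{[j,j+1]}|U|<1$. For the limit process these events are independent. By the Cameron–Martin theorem, their probabilities are bounded below. So, for large $k$, the probability that some $j<j_0$ is favorable is arbitrarily close to $1$ once the constant $j_0$ is large.

On a favorable interval, $X-U$ is absolutely continuous. For $A$ large enough, it satisfies
$$\frac{d}{d\theta}(X-U)\ge\frac c2(X-U)^2+\frac A2.$$
Comparison with the tangent function shows that no finite function satisfies this on a unit interval when $cA>4\pi^2$. The excluded event therefore has probability $o(1)$. ∎

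## E Proof of Theorem 4.2

These schedules cool, since $T\gg k\log k$. If $\chi(n_c/T)=\gamma_c$, then $y_n\asymp k^{1/3}|n-n_c|/T$. Thus both $\sum_n(1+y_n^2)^{-1}$ and $\#\{n:y_n\le1\}$ have order $Tk^{-1/3}$. Theorem 4.1 settles the cases $\tau=0$ and $\tau=\infty$.

Let $0<\tau<\infty$, and let $\vartheta$ be the argument of $F$ in the theorem. Constants may now depend on $\tau$ and $\chi$.

*Step 1: the diffusion.* Let $F_H(y)$ be the explosion probability of (1) started from $X(-H)=y$. By comparison of solutions, it is non-decreasing in $y$ and in $\vartheta$. We need two further facts.

First, $F_H(1)-F_H(-1)\to0$ as $H\to\infty$. To see this, run independent solutions from $\pm1$ over $[-H,-H/2]$, and merge them when they meet. The drift is nonpositive on $[0,H/(4\vartheta)]$, and Brownian oscillations are $O_P(\sqrt H)$. So both solutions stay below $H/(4\vartheta)$ with probability tending to $1$. Until they meet, their difference then has nonpositive drift and noise $\sqrt2\,dB$. They therefore meet with probability tending to $1$.

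Second, almost every non-exploding path visits $(-\infty,-2]$ at arbitrarily late times. For $\theta\ge2\vartheta$, the process $X^2-\theta$ is a submartingale while $|X|<2$, so $X$ always leaves that interval. From any point of $[2,\infty)$, the chance of explosion is bounded below. Indeed, the solution of $dX=\vartheta X^2d\theta+dB$ started at $2$ explodes before reaching $0$ with positive probability. Lévy's zero-one law gives the claim.

*Step 2: outside the window.* Define
$$L^2=\frac{\gamma_cT}{k\lambda_c'\chi_c'},\qquad x_c=\varsigma_c\sqrt{L/k},\qquad X_k(\theta)=\frac{x(t_c+L\theta)}{x_c}.$$
Then $L\asymp k^{1/3}$ and $\beta_cx_cL\to\vartheta$. Also $L\lambda(t_c+L\theta)\to\theta$ locally uniformly, and $L|\lambda(t_c+L\theta)|\ge c|\theta|$ for $|\theta|\ge1$.

Fix a large $H$. Apply Lemma 5.4 on $\theta\le-H$ and on $\theta\ge H$, with $K\epsilon=x_c$, $\psi=|\lambda|/2$, $g=0$ and $m=2$. Outside an event of probability $O(1/H)+o(1)$, the following hold:

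- $|X_k(\theta)|\le1$ for $\theta\le-H$.
- If $X_k(\theta)\le-1$ for some $\theta\ge H$, the run commits to $-$.

Next take a constant $A\gg H$. Apply case 1 on $\theta\ge-H$, with $\iota=1$, $K\epsilon=Ax_c$ and $\psi=\frac12\max(|\lambda|,c\epsilon)$. Outside an event of probability $O(A^{-6})+o(1)$, the run commits to $+$ if $X_k$ reaches $A$.

*Step 3: inside the window.* For $|t-t_c|\le k^{0.35}$ we have $|\gamma-\gamma_c|\le k^{-0.3}$. The relaxation equations show that, away from the ends of this interval, $\bar q$ and $\rho$ are within $O(k^{-0.3})$ of their critical values. Applying (9) there gives $\int|\lambda-\tilde\lambda|=o(1)$. On the middle half of the interval we therefore have
$$\mathbf e=\mathbf e_c+o(1),\qquad\varsigma=\varsigma_c+o(1),\qquad\bar D=D_{\gamma_c}+O(k^{-0.3}).$$

Stop when $|X_k|$ first reaches $2A$. Until then, $\|\mathbf z\|=O(k^{-1/3})$ and $r=O(\delta)$. By (10), the component of $\mathbf z$ orthogonal to $\mathbf e_c$ decays at rate $\nu+D_{\gamma_c}$, up to a $k^{-1/2}$-remainder. It is thus $O(\delta)$ for bounded $\theta$, and
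$$\mathbf e^\top\mathbf Q(\mathbf z)=\beta_cx^2+o(k^{-2/3}).$$
Up to the stopping time, uniformly on bounded intervals,
$$X_k(\theta)=X_k(-H)+\int_{-H}^\theta(\theta'X_k+\vartheta X_k^2)\,d\theta'+B_k(\theta)+o(1).$$
By Lemma B.1(ii) and the martingale CLT, $B_k$ converges to a standard Brownian motion independent of the initial value.

Truncate $X_k(-H)$ to $[-1,1]$, which changes it only on the exceptional event of Step 2. Pass to a subsequence along which it converges in law. By Gronwall's inequality, outside that event, $X_k$ converges up to the stopping time to a solution of the equation in (1) with this initial law. Its explosion probability $P$ lies in $[F_H(-1),F_H(1)]$.

*Step 4: the outcome.* Fix $\varepsilon>0$. By Step 1, we can choose $H'$ and then $A$ so large that the limit process has both of the following properties:

- With probability at least $P-\varepsilon$, it exceeds $A$ before time $H'$ and before reaching $-A$.
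- With probability at least $1-P-\varepsilon$, it is below $-1$ at some time in $(H,H')$ without having left $(-A,A)$.

Both are open conditions on the path. Combine them with Step 2, and let $\varepsilon\to0$ and $A\to\infty$. The probabilities of committing to $+$ and to $-$ then have lower limits at least $P-O(1/H)$ and $1-P-O(1/H)$.

These two events are disjoint. Hence every limit point of the first probability is within $F_H(1)-F_H(-1)+O(1/H)$ of $F_H(0)$. Letting $H\to\infty$ shows that $F(\vartheta)$ exists and that the two probabilities tend to $F(\vartheta)$ and $1-F(\vartheta)$. Lemma 5.5 gives the limiting success probability.

*Step 5: continuity.* Let $\tau_j\in(0,\infty)$ tend to $\tau\in[0,\infty]$, with corresponding arguments $\vartheta_j\to\vartheta$. Put $T_j=\lceil\tau_jk_j^{5/3}\rceil$. Choose $k_j\to\infty$ so fast that $k_j^{3/2}\le T_j\le k_j^2$ and the success probability at $(k_j,T_j)$ is within $1/j$ of $F(\vartheta_j)$. The limits already proved apply along this sequence, so $F(\vartheta_j)\to F(\vartheta)$. Thus $F$ is continuous on $[0,\infty]$, and its monotonicity extends to the endpoints. ∎
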